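# Budget Optimization with Positive Carryover Effects in Time Nearly Linear in the Number of Advertising Levels

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An advertiser must choose one of $k$ advertising levels for each of $n$ keywords, and each choice affects what users search for next. Archak, Mirrokni and Muthukrishnan modeled this as an absorbing Markov Decision Process (MDP) with one budget constraint and a free lowest level. Under positive carryover, their greedy algorithm solves the problem for all budgets in $O(n^3k^2)$ arithmetic operations.

We give a deterministic algorithm that computes the same exact solution in $O(n^3k\log k)$ operations. In place of positive carryover it needs only a weaker single-crossing condition: raising a level may lose conversions only if it also increases spending. With fast matrix multiplication, the algorithm can also be run in $O(n^{2.529}k^{1.76})$ operations. Finally, we show that the problem with positive carryover encodes $k-1$ independent triangle-counting problems. Under the Boolean matrix multiplication conjecture, and for $k$ polynomial in $n$, no combinatorial algorithm improves our first bound by a polynomial factor.

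**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]; G.1.6 [Numerical Analysis]: Optimization

**General Terms:** Algorithms, Economics, Theory

**Keywords:** budget optimization, carryover, Markov Decision Processes, parametric linear programming

## 1. INTRODUCTION

A sponsored search campaign can be large in two ways. It may cover many keywords, and it may offer many choices on each keyword, such as a fine grid of bids. These choices interact, because an ad shown now changes the queries that the user issues later.

Archak, Mirrokni and Muthukrishnan [3] captured this *carryover* in a Markov model. They proved that when carryover is positive, optimal advertising levels move in one direction as the budget grows. Their main theorem constructs the whole dual value function in at most $nk$ greedy steps. Each step examines up to $nk$ alternatives at a cost of $O(n)$ each, which gives $O(n^3k^2)$ operations.

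The factor $k^2$ arises because a step may skip levels, and the levels to be skipped cannot be identified one keyword at a time.

EXAMPLE 1. A generic keyword has three levels. Level 1 is free and has no effect. Level 2 costs 1 and leads to a search for brand $y$ with probability $0.2$. Level 3 costs 2 and leads to each of the brands $y$ and $z$ with probability $0.2$. Let $w_y$ and $w_z$ be the values of a user searching for these brands. Level 2 is the unique best choice exactly when $w_y>5>w_z$. Both values grow as the advertiser becomes willing to pay more for a conversion. If $w_z$ passes 5 first, level 2 is skipped. Whether this happens depends on decisions throughout the campaign. □

We show that distant levels need to be examined only rarely. The algorithm proceeds as if no long jump will occur, checks this afterwards, and rolls back if it was wrong. A failed check uncovers a long jump, which pays for the discarded work. All results concern the absorbing, single-budget model of [3], in which the lowest level is free.

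- *(Assumption)* We replace positive carryover by a single-crossing condition. It allows some negative carryover and does not require ordered costs. It is the weakest condition under which greedy steps remain monotone on every restricted menu of levels (Lemmas 1 and 2).
- *(Algorithm)* Under this condition, we construct the dual value function exactly and deterministically in $O(n^3k\log k)$ operations (Theorem 1). Fast matrix multiplication gives the alternative bound $O(n^{2.529}k^{1.76})$ (Theorem 2).
- *(Lower Bound)* Under the original assumptions of [3], the dual value function reveals the traces of $k-1$ unrelated products of three matrices (Theorem 3). This gives a conditional lower bound that nearly matches Theorem 1.

The gain in running time comes from the dependence on $k$. For bounded $k$, we do not improve the known exponent of $n$.

## 2. RELATED WORK

The closest work is [3], from which we take the model and the plan of following optimal policies as a Lagrange multiplier varies. This plan is an instance of the parametric simplex method of Gass and Saaty [6].

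With two levels, the task is closely related to computing Whittle indices. Niño-Mora [13] and Akbarzadeh and Mahajan [1] give cubic algorithms, and Gast, Gaujal and Khun [7] reach $O(n^{2.5286})$. Delayed matrix updates, as in [7] and in the dynamic inverse algorithms of [17, 5], make each alternative cheaper to examine. Applied directly to the greedy algorithm of [3], they leave the factor $k^2$ in place. We reduce the number of alternatives examined, and then use this known technique in Section 5.2.

For several levels, Niño-Mora [14] gives an adaptive greedy algorithm that compares adjacent levels only. His verification theorem assumes that the resulting indices come out in sorted order. This excludes the skipping in Example 1, which is the difficulty addressed here.

Our assumption is a form of the single-crossing property of Milgrom and Shannon [12]. Related sign conditions lead to monotone pivoting in [14] and in the work of Pang and Chandrasekaran [16]. The link between single crossing and monotonicity is therefore classical. We use the condition for a further purpose, which is to certify many steps by one check at their end. Our algorithm also borrows the general ideas of doubling [4] and of optimistic execution with rollback [8].

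## 3. OUR MODEL AND PROBLEM

Let $X$ be a set of $n$ keywords, and let $1,\dots,k$ be the advertising levels, with $k\ge2$. An *action* is a pair $e=(x,a)$ of a keyword and a level. It costs $d(e)\ge0$, and $d(x,1)=0$ for all $x$.

After action $e$, the user moves to keyword $y$ with probability $P_{xay}$, converts with probability $r(e)$, and otherwise leaves. We write $P_e$ for the row vector $(P_{xay})_{y\in X}$. The first keyword is drawn from a distribution $\beta$, also written as a row. This is the model of [3] with the terminal states left implicit and the value of a conversion scaled to 1.

Unless stated otherwise, a *policy* is a map $\sigma:X\to\{1,\dots,k\}$. It determines a matrix $P^\sigma$ and vectors $r^\sigma,d^\sigma$. As in [3], the process is absorbing, so $(I-P^\sigma)^{-1}=\sum_{j\ge0}(P^\sigma)^j$ exists for every $\sigma$. The conversion probabilities and expected costs, indexed by the starting keyword, are

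$$R^\sigma=(I-P^\sigma)^{-1}r^\sigma,\qquad D^\sigma=(I-P^\sigma)^{-1}d^\sigma .$$

The budget optimization (BO) problem is to maximize the probability of conversion subject to an expected cost of at most $V\ge0$. Here randomized and history-dependent policies are allowed. Its *dual value function* is

$$f_\beta(\lambda)=\max_\sigma\ \beta(R^\sigma-\lambda D^\sigma),\qquad\lambda\ge0 .$$

To *construct* $f_\beta$ is to list its linear pieces in order. Our upper bounds count arithmetic operations and comparisons, as in [3].

We work with the *price* of a conversion, $\theta=1/\lambda$. The unit vector at $x$ is $\mathbf 1_x$, and the all-ones vector is $\mathbf 1$.

DEFINITION 1. The *marginals* of an action $e=(x,a)$ at a policy $\sigma$ are

$$\Delta R^\sigma(e)=r(e)+P_eR^\sigma-R^\sigma(x),\qquad \Delta D^\sigma(e)=d(e)+P_eD^\sigma-D^\sigma(x).$$

Its *gain* at price $\theta\ge0$ is $G^\sigma_\theta(e)=\theta\,\Delta R^\sigma(e)-\Delta D^\sigma(e)$. The action is *above* $\sigma$ if $a>\sigma(x)$, and *below* $\sigma$ if $a<\sigma(x)$.

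For fixed $\theta$ and $e$, the gain depends on $\sigma$ only through the vector $\theta R^\sigma-D^\sigma$.

DEFINITION 2. A *cap* is a map $c:X\to\{1,\dots,k\}$. It *allows* the actions $(x,a)$ with $a\le c(x)$. A policy $\sigma\le c$ is *$\theta$-optimal under $c$* if $G^\sigma_\theta(e)\le0$ for every allowed action $e$. The *full cap* is $c\equiv k$.

## 4. CLASSIC RESULTS FOR PARAMETRIC MARKOV DECISION PROCESSES

The following standard facts need no assumption on carryover.

**Fact 1.** A policy that is $\theta$-optimal under the full cap maximizes $\theta R-D$ from every starting keyword, even among randomized and history-dependent policies. This is the optimality criterion of dynamic programming for absorbing MDPs [2].

**Fact 2.** Let $\tau$ be obtained from $\sigma$ by switching to the action $e=(x,a)$. Then

$$R^\tau-R^\sigma=\Delta R^\sigma(e)\,w,\qquad D^\tau-D^\sigma=\Delta D^\sigma(e)\,w,$$

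where $w=(I-P^\tau)^{-1}\mathbf 1_x\ge\mathbf 1_x$. To verify this, multiply each identity by $I-P^\tau$. Applying the identities to the reverse switch shows that the marginals of $(x,\sigma(x))$ at $\tau$ are a common negative multiple of the marginals of $e$ at $\sigma$.

**Fact 3.** Let $\sigma$ be $\theta$-optimal under $c$. A *step at price $\theta$* is a switch to an allowed action $e$ with $\Delta R^\sigma(e)>0$ and $G^\sigma_\theta(e)=0$. By Fact 2, a step leaves $\theta R-D$ unchanged, so the new policy is also $\theta$-optimal under $c$.

If no allowed action has $\Delta R^\sigma>0$, then $\sigma$ stays optimal at all larger prices. Otherwise, let $\theta'$ be the least ratio $\Delta D^\sigma/\Delta R^\sigma$ among these actions. Since gains are affine in the price, $\theta'\ge\theta$ and $\sigma$ is optimal on $[\theta,\theta']$. Any minimizing action gives a step at $\theta'$.

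DEFINITION 3. A *run under $c$* consists of policies $\sigma_0,\dots,\sigma_m$ and prices $0\le\theta_0\le\dots\le\theta_m\le\theta_{m+1}$ such that:

- $\sigma_i$ is optimal under $c$ at every finite price in $[\theta_i,\theta_{i+1}]$;
- for $i\ge1$, $\sigma_i$ arises from $\sigma_{i-1}$ by a step at $\theta_i$;
- $\theta_{m+1}$ is either $\theta_m$ or $\infty$.

The run is *complete* if $\theta_{m+1}=\infty$. Its *height* is $\sum_x(\sigma_m(x)-\sigma_0(x))$. An incomplete run can be extended by any run under $c$ that starts at $(\sigma_m,\theta_m)$.

**Fact 4.** The policy $\sigma_0\equiv1$ has $D^{\sigma_0}=0$, so it is $0$-optimal under the full cap. A complete run under the full cap from $(\sigma_0,0)$ solves the problem for all budgets. Indeed, Fact 1 gives

$$f_\beta(\lambda)=\beta R^{\sigma_i}-\lambda\,\beta D^{\sigma_i}\qquad\text{for }1/\lambda\in[\theta_i,\theta_{i+1}],$$

and $f_\beta(0)=\beta R^{\sigma_m}$.

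Given $V$, let $i$ be the last index with $\beta D^{\sigma_i}\le V$. If $i=m$, then $\sigma_m$ solves the BO problem. Otherwise the next step increases spending, so $\theta_{i+1}>0$. Choose between $\sigma_i$ and $\sigma_{i+1}$ at random when the user arrives, with expected cost exactly $V$. This mixture maximizes $\theta_{i+1}R-D$ and exhausts the budget, so it is optimal.

## 5. BUDGET OPTIMIZATION WITH SINGLE CROSSING

*Positive carryover* in [3] means that $r(x,a)$ and every $P_{xay}$ are nondecreasing in $a$. The costs there are nondecreasing in $a$ as well. We replace these requirements by the following one.

- **Single Crossing.** If $\tau$ is obtained from a policy $\sigma$ by raising the level at one keyword $x$, and $R^\tau(x)<R^\sigma(x)$, then $D^\tau(x)>D^\sigma(x)$.

By Fact 2, this is equivalent to

$$\Delta R^\sigma(e)<0\ \Longrightarrow\ \Delta D^\sigma(e)>0\qquad\text{for all $\sigma$ and all $e$ above $\sigma$.}\tag{1}$$

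LEMMA 1 (SUFFICIENT CONDITIONS). *Let $\bar D$ be an upper bound on all $D^\sigma(y)$. Suppose that for every $x$ and all $a<a'$, the negative carryover $\nu=\sum_y\max\{0,P_{xay}-P_{xa'y}\}$ satisfies*

$$\nu\le r(x,a')-r(x,a)\qquad\text{or}\qquad\nu\bar D<d(x,a')-d(x,a).$$

*Then Single Crossing holds. In particular, positive carryover implies Single Crossing.*

PROOF. Let $\sigma(x)=a$ and $e=(x,a')$. Since $0\le R^\sigma\le\mathbf 1$ and $0\le D^\sigma\le\bar D\mathbf 1$,

$$\Delta R^\sigma(e)\ge r(x,a')-r(x,a)-\nu,\qquad \Delta D^\sigma(e)\ge d(x,a')-d(x,a)-\nu\bar D .$$

Thus $\Delta R^\sigma(e)\ge0$ or $\Delta D^\sigma(e)>0$, which is (1). Under positive carryover, $\nu=0$ and the first alternative holds. □

The first alternative covers an ad that converts users who would otherwise have kept searching. The second covers a more expensive ad that lowers the immediate conversion rate and leaves later searches unchanged. Both violate positive carryover.

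LEMMA 2 (MONOTONE STEPS). *Assume Single Crossing, and let $\sigma$ be $\theta$-optimal under some cap. Then every action below $\sigma$ has $\Delta R^\sigma\le0$, so every step raises a level. This remains true if actions are deleted from the instance. Conversely, if Single Crossing fails, then after deleting suitable actions some step lowers a level.*

PROOF. Suppose that $e$ is below $\sigma$ and $\Delta R^\sigma(e)>0$. Optimality gives $\Delta D^\sigma(e)\ge\theta\,\Delta R^\sigma(e)\ge0$. By Fact 2, the reverse switch raises a level and has $\Delta R<0$ and $\Delta D\le0$. This contradicts (1). The argument uses only $e$ and the actions of $\sigma$, so deleting other actions does not affect it.

For the converse, let $\sigma$, $\tau$ and $x$ violate Single Crossing, and keep only the actions of $\sigma$ and $\tau$. The only alternative at $\tau$ is $(x,\sigma(x))$, which has $\Delta R^\tau>0$ and $\Delta D^\tau\ge0$. At the price $\Delta D^\tau/\Delta R^\tau$, the policy $\tau$ is optimal, and switching to $\sigma$ is a step that lowers a level. □

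Single Crossing is assumed for the rest of this section.

LEMMA 3 (VIOLATIONS PERSIST). *Consider a run under a cap $c'$, and an action $e$ that $c'$ does not allow. Put $\gamma_e(\theta)=G^{\sigma_i}_\theta(e)$ for finite $\theta\in[\theta_i,\theta_{i+1}]$. Then $\gamma_e$ is well defined and continuous. If it is positive at one price, it is positive at all later prices of the run.*

PROOF. The step at $\theta_i$ preserves $\theta_iR-D$, so consecutive affine pieces agree at their common endpoint. The action $e$ is above every $\sigma_i$. If piece $i$ has negative slope, then $\Delta R^{\sigma_i}(e)<0$, and (1) gives $\Delta D^{\sigma_i}(e)>0$. The whole piece is then negative. Hence every piece that takes a positive value is nondecreasing, and the claim follows by induction over the pieces. □

So an excluded action can be checked against an entire run by looking only at the end. Algorithm 1 does this, and moves backwards when it finds a violation.

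We measure work in two primitives. A *switch* changes the current policy at one keyword. An *evaluation* returns the two marginals of one action at the current policy. Steps and their prices are kept on a stack, so undoing a step takes one switch.

**Algorithm 1** Repair of a run.

```
Repair(c′, c):        (applied to a run σ_0, …, σ_m under c′)
    i ← m;   θ* ← θ_{m+1};   e* ← none
    for every action e allowed by c but not by c′ do
        while the gain of e at policy σ_i and price θ_i is positive do
            θ* ← θ_i;   undo the last step;   i ← i − 1
        if, at σ_i, ΔR(e) > 0 and ΔD(e)/ΔR(e) < θ* then
            θ* ← ΔD(e)/ΔR(e);   e* ← e
    if e* ≠ none then
        switch to e* at price θ*, and end the run there (incomplete)
```

LEMMA 4 (REPAIR). *Let $c'\le c$, and let $E$ be the set of actions allowed by $c$ but not by $c'$. Take a run under $c'$ with $m$ steps, whose first policy is $\theta_0$-optimal under $c$. Algorithm 1 turns it into a run under $c$ with the same start, using $O(|E|+m)$ evaluations. The result is either the original run, or a prefix of it followed by one step to an action of $E$.*

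PROOF. We have $\gamma_e(\theta_0)\le0$ for all $e\in E$, so the while loop never goes below $i=0$. The index $i$ never increases, which gives the count of evaluations.

We claim that the following statements hold after each action is processed.

1. $\theta_i\le\theta^*\le\theta_{i+1}$.
2. Every processed action $e$ has $\gamma_e\le0$ at all finite prices in $[\theta_0,\theta^*]$.
3. Either $e^*$ is none and $i,\theta^*$ have their initial values, or $\Delta R^{\sigma_i}(e^*)>0$ and $\gamma_{e^*}(\theta^*)=0$.

Consider the next action $e$. When the while loop ends, $\gamma_e(\theta_i)\le0$. By Lemma 3, $\gamma_e\le0$ on $[\theta_0,\theta_i]$. On $[\theta_i,\theta^*]$ the function is affine. The subsequent test succeeds exactly when it becomes positive on this interval, and then moves $\theta^*$ to its root, which is at least $\theta_i$. Since $\theta^*$ never increases, statements 1 and 2 follow.

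If the while loop changed $i$, it ended with $\gamma_e(\theta_i)\le0<\gamma_e(\theta^*)$, so the test succeeds. Thus $e^*$ is reset whenever $i$ or $\theta^*$ changes. This gives statement 3.

At the end, statement 2 shows that the retained policies are optimal under $c$ on their intervals, up to price $\theta^*$. Statement 3 shows that the final switch, if there is one, is a step under $c$. □

### 5.1 Greedy BO Algorithm with Rollback

A call Advance$(c,t)$ looks at most $t$ levels ahead at each keyword. It delegates to calls that look half as far, and repairs their results. The current policy $\sigma$ and price $\theta$ are global variables.

**Algorithm 2** Greedy algorithm for BO with rollback.

```
Advance(c, t):        (t is a power of two)
    if t = 1 then
        evaluate the actions above σ that c allows
        if none has ΔR > 0 then mark the run complete
        else step to one with ΔR > 0 and least ΔD/ΔR, at that price
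    else
        repeat twice
            c′ ← min(c, σ + t/2)        (coordinatewise)
            Advance(c′, t/2)
            Repair(c′, c), applied to the run just produced
            if the run is complete then return

Main Loop:
    σ ← (1, …, 1);   θ ← 0
    t_0 ← the least power of two that is at least k
    repeat Advance(full cap, t_0) until the run is complete
```

THEOREM 1 (GREEDY BO ALGORITHM WITH ROLLBACK). *Under Single Crossing, and in particular under positive carryover, Algorithm 2 constructs $f_\beta$ and determines an optimal policy for every budget. It makes $O(nk)$ switches and $O(n^2k\log k)$ evaluations. It can be implemented in $O(n^3k\log k)$ operations.*

PROOF. We first prove the following claim by induction on $t$.

*Claim.* If $\sigma$ is $\theta$-optimal under $c$ and $c\le\sigma+t$, then Advance$(c,t)$ produces a run under $c$ from $(\sigma,\theta)$ that is complete or has height at least $t$.

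For $t=1$, Lemma 2 shows that the actions below $\sigma$ can be ignored and that a step raises a level. The claim then follows from Fact 3.

Let $t>1$, and consider one of the two rounds. Suppose that it starts at a policy $\rho$ that is optimal under $c$ at the current price. Then $\rho$ is also optimal under $c'$, and $c'\le\rho+t/2$. So the induction hypothesis applies to the recursive call. By Lemma 4, the round produces a run under $c$. There are two cases.

- Repair changes nothing. Then the run is complete or has height at least $t/2$.
- Repair ends the run with a step to an action $(x,a)$, where $c'(x)<a\le c(x)$. Since $c'(x)<c(x)$, we have $c'(x)=\rho(x)+t/2$. Keyword $x$ has therefore risen by more than $t/2$. No keyword falls along a run, so the height exceeds $t/2$, however many steps were undone.

An incomplete first round ends at a policy that is optimal under $c$, as the second round requires. Concatenating the rounds proves the claim.

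*Number of calls.* Every run has height at most $n(k-1)$. Each call from the main loop, except the last, adds at least $t_0\ge k$ to the height. There are thus at most $n$ such calls. Their concatenation is a complete run, and Fact 4 gives correctness.

*Switches and evaluations.* Let $s(t)$ be the largest number of steps taken within Advance$(c,t)$, including those later undone. Then $s(1)\le1$ and $s(t)\le2s(t/2)+2$, so $s(t)\le3t-2$. Each step is undone at most once. Since $t_0<2k$, there are $O(nk)$ switches in total.

Each repair made directly by Advance$(c,t)$ has $|E|\le nt/2$ and $m\le3t/2$. The largest number $v(t)$ of evaluations therefore satisfies

$$v(1)\le n,\qquad v(t)\le2v(t/2)+O(nt).$$

Hence $v(t_0)=O(nk\log k)$, and there are $O(n^2k\log k)$ evaluations in total. Computing the caps and maintaining the stack take $O(n^2k)$ further operations.

*Implementation.* Maintain $(I-P^\sigma)^{-1}$, $R^\sigma$ and $D^\sigma$, at an initial cost of $O(n^3)$. A switch changes one row of $I-P^\sigma$, and the matrix stays invertible. The Sherman–Morrison formula updates all three objects in $O(n^2)$ operations. We record $\beta R^\sigma$ and $\beta D^\sigma$ with each step. An evaluation is two inner products and costs $O(n)$. The total is $O(n^3k\log k)$. □

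### 5.2 Improved Algorithm Using Fast Matrix Multiplication

Evaluations far outnumber switches, so it pays to make them cheaper. Let $\mathsf M(b)$ be the cost of multiplying an $n\times b$ matrix by a $b\times n$ matrix.

THEOREM 2 (IMPROVED BO ALGORITHM). *Under Single Crossing, for every integer $1\le b\le n$, Algorithm 2 can be implemented deterministically in*

$$O\!\left(\frac{nk^2}{b}\,\mathsf M(b)+n^2kb\log k\right)\tag{2}$$

*operations. Together with Theorem 1, this constructs $f_\beta$ in $O(n^{2.529}k^{1.76})$ operations.*

PROOF. Keep a reference policy $\rho$, which is reset to the current policy after every $b$ switches. For each action $e=(x,a)$, store its marginals at $\rho$ and the row

$$T_e=(P_e-\mathbf 1_x^{\mathsf T})(I-P^\rho)^{-1}.$$

Let $\sigma$ be the current policy, and let $S$ be the set of keywords switched since the last reset. Thus $|S|\le b$. Put $F=\{(x,\sigma(x)):x\in S\}$, and let $K=T_{F,S}$ be the corresponding square submatrix. Listing $S$ first, we have

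$$Z:=(I-P^\sigma)(I-P^\rho)^{-1}=\begin{pmatrix}-K&-T_{F,X\setminus S}\\0&I\end{pmatrix}.$$

Since $Z$ is invertible, so is $K$.

*Evaluations.* The vector $z=(I-P^\rho)(R^\sigma-R^\rho)$ vanishes outside $S$, because the two policies agree there. Consequently

$$\Delta R^\sigma(e)=\Delta R^\rho(e)+T_{e,S}\,z_S .$$

The left side is zero for $e\in F$, so $z_S=-K^{-1}(\Delta R^\rho(e))_{e\in F}$. The same formulas hold for $D$. Once the two vectors $z_S$ are known, an evaluation costs $O(b)$.

*Switches.* A switch either replaces one row of $K$, or adds one row and one column. The matrix is invertible before and after. The Sherman–Morrison or block inversion formula updates $K^{-1}$ in $O(b^2)$ operations, and the vectors $z_S$ are recomputed within the same bound.

*Resets.* The new table is $TZ^{-1}$, where

$$Z^{-1}=\begin{pmatrix}-K^{-1}&-K^{-1}T_{F,X\setminus S}\\0&I\end{pmatrix}.$$

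The matrix $Z^{-1}-I$ has at most $b$ nonzero rows, which are computed in $O(\mathsf M(b))$ operations. Multiplying the $nk$ rows of $T$ by it costs $O(k\,\mathsf M(b))$. The new stored marginals take $nk$ evaluations, which is within the same bound.

The output values $\beta R^\sigma$ and $\beta D^\sigma$ are handled by one extra row $\beta(I-P^\rho)^{-1}$. To initialize, start from an auxiliary policy with zero transitions, conversions and costs, and make $n$ switches. The intermediate policies are absorbing, since they arise from $\sigma\equiv1$ by replacing rows with zeros. There are $O(nk/b)$ resets, and the counts in Theorem 1 give (2).

*The numerical bound.* Let $\omega(\mu)$ be the exponent of $\mathsf M(n^\mu)$. We use three known results: $\omega(0.5286)\le2.0572$ [10], $\omega(1)<2.373$ [9], and the convexity of $\omega(\mu)$ [11]. They imply

$$\omega(\mu)\le2.0572+0.67(\mu-0.5286)\qquad\text{for }0.5286\le\mu\le1 .$$

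Put $b=\lceil n^{0.5286}k^{0.752}\rceil$. If $b\le n$, then $\mathsf M(b)=O(n^{2.0573}k^{0.504})$. The constant is made uniform by rounding $\mu$ up to a sufficiently fine fixed grid. Now (2) is $O(n^{2.5287}k^{1.752}\log k)$. If $b>n$, then $n^3k\le n^{2.5286}k^{1.752}$, and Theorem 1 gives the result. □

Better multiplication bounds, such as the recently announced $\omega(1)\le9/4$ [15], can be substituted in (2).

### 5.3 Parallel Implementation

Suppose that there are $n$ machines, and that broadcasting or collecting $O(n)$ numbers takes $O(n)$ time. Machine $x$ stores the actions of keyword $x$, column $x$ of $(I-P^\sigma)^{-1}$, and the vectors $R,D$ of the policies on the stack.

For a switch at $y$, machine $y$ broadcasts the change in its transition row, its column of the inverse, and the two marginals. Every machine then updates its data in $O(n)$ time, by the Sherman–Morrison formula and Fact 2.

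In a repair for Advance$(c,t)$, each machine scans its own actions against the stored vectors in $O(nt)$ time. Among the machines that find an action $e^*$, one with the least $\theta^*$ determines the rollback. Statements 2 and 3 in the proof of Lemma 4 show that this choice is valid.

Under Single Crossing, the total parallel time is therefore $O(n^2k\log k)$. The corresponding bound in [3] is $O(n^2k^2)$.

## 6. A CONDITIONAL LOWER BOUND

We now show that each additional level can encode a new matrix problem.

THEOREM 3 (REDUCTION FROM TRIANGLE COUNTING). *Let $A_a,B_a,C_a$, for $a=2,\dots,k$, be $p\times p$ matrices with entries in $\{0,1\}$. In $O(kp^2)$ operations one can build an instance with $n=4p$ keywords, $k$ levels, positive carryover and nondecreasing costs, whose data are rationals of $O(\log(kp))$ bits. From its dual value function, all the numbers $\operatorname{tr}(A_aB_aC_a)$ can be recovered in $O(kp^2)$ operations.*

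PROOF. *Transitions.* Set $A_1=B_1=C_1=0$ and $J=\mathbf 1\mathbf 1^{\mathsf T}$. Let $\tilde C_a$ be the matrix of successive column differences of $C_a$, so that $\tilde C_a(\mathbf 1_1+\dots+\mathbf 1_i)=C_a\mathbf 1_i$. Define

$$H^1_a=A_1+\dots+A_a,\qquad H^2_a=B_a,\qquad H^3_a=\tilde C_a .$$

All their entries have absolute value at most $k$. Put $N=4p(k-1)$ and $\varepsilon=(2k)^{-4}/(13N)$.

Arrange the keywords in four layers of size $p$, and let $\beta$ be uniform on layer 1. For $h\le3$, a keyword of layer $h$ at level $a$ has no immediate conversions. It moves to layer $h+1$ according to its row of

$$\frac{aJ+\varepsilon H^h_a}{2kp}.$$

A keyword of layer 4 at level $a$ converts with probability $a/(2k)$, and the user otherwise leaves. Since $\varepsilon k\le1/2$, all entries are nonnegative and nondecreasing in $a$, and all row sums are below 1.

*Schedule.* Starting from $\sigma_0\equiv1$, do the following for $a=2,\dots,k$. First raise the keywords of layers 2 and 3 to level $a$, one at a time. Then, for $i=1,\dots,p$, raise keyword $i$ of layer 4 and next keyword $i$ of layer 1 to level $a$. Number these raises $1,\dots,N$, and let $\sigma_\ell$ be the policy after raise $\ell$.

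*Costs.* We choose the costs using the instance with $\varepsilon$ replaced by 0, working from layer 4 back to layer 1. Put $u_4(\theta)=\theta$. For $h\le3$, let $u_h(\theta)$ be the average optimal value of $\theta R-D$ over layer $h+1$. Level $a$ at a keyword $x$ of layer $h$ is then worth $a\,u_h(\theta)/(2k)-d(x,a)$. Set $d(x,1)=0$. If raise $\ell$ takes $x$ to level $a$, set

$$d(x,a)=d(x,a-1)+\frac{u_h(\ell)}{2k}.$$

By induction over the layers, $u_h(0)=0$ and all slopes of $u_h$ lie in $[(2k)^{h-4},1]$. Hence the costs are increasing in $a$ and are at most $N/2$.

The advantage of level $a$ over level $a-1$ is $(u_h(\theta)-u_h(\ell))/(2k)$, which changes sign at $\theta=\ell$. It follows that $\sigma_\ell$ is optimal on $[\ell,\ell+1]$. At $\theta=\ell+\frac12$, every action outside $\sigma_\ell$ has gain at most $-\frac12(2k)^{-4}$.

Since the optimal policies are known, each $u_h(\ell)$ takes $O(p)$ operations. All costs have denominators dividing $(2kp)^4$. This proves the claims about construction time and bit length.

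*Restoring $\varepsilon$.* For prices up to $N+\frac12$, every policy has $\|\theta R-D\|_\infty\le2N$ in both instances. Each transition row changes by at most $\varepsilon/2$ in the $\ell_1$ norm. There are three layers of transitions, so the value of a fixed policy, or of a one-step deviation from it, changes by at most $3\varepsilon N$. Each gain thus changes by at most $6\varepsilon N<\frac12(2k)^{-4}$.

Therefore $\sigma_\ell$ remains optimal in a neighborhood of $\theta=\ell+\frac12$. The piece of $f_\beta$ at $\lambda=1/(\ell+\frac12)$ has intercept $\beta R^{\sigma_\ell}$. By Lemmas 1 and 2, $f_\beta$ has at most $N+1$ pieces, so one scan finds all these intercepts.

*Recovering the traces.* Suppose that raise $\ell$ takes keyword $i$ of layer 1 to level $a$. The levels in layer 4 then form the vector $y=(a-1)\mathbf 1+\mathbf 1_1+\dots+\mathbf 1_i$, and

$$(2kp)^4\,\beta(R^{\sigma_\ell}-R^{\sigma_{\ell-1}})=\mathbf 1_i^{\mathsf T}(J+\varepsilon A_a)(aJ+\varepsilon B_a)(aJ+\varepsilon\tilde C_a)\,y .$$

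Expand the right side. For fixed $a$, the seven terms that contain the rank-one matrix $J$ can be computed for all $i$ in $O(p^2)$ operations, using matrix–vector products. The remaining term is

$$\varepsilon^3\big[(a-1)(A_aB_aC_a)_{ip}+(A_aB_aC_a)_{ii}\big].$$

The last column of $A_aB_aC_a$ also takes $O(p^2)$ operations. Subtracting the known terms gives every diagonal entry, and hence the trace. □

Let $q=\lfloor(k-1)^{1/3}\rfloor$, and take a graph on $qp$ vertices. Cut its adjacency matrix into $p\times p$ blocks. The trace of its cube is a sum of $q^3$ traces of products of three blocks, so one instance of Theorem 3 counts the triangles of the graph. Note that $(qp)^3=\Theta(n^3k)$.

Now fix $\kappa\ge0$ and $\delta>0$. An algorithm that constructs $f_\beta$ in time $O(n^{3-\delta}k)$, for positive carryover and $k=\Theta(n^\kappa)$, would detect triangles in truly subcubic time. Vassilevska Williams and Williams [18] showed that a truly subcubic combinatorial algorithm for triangle detection yields one for Boolean matrix multiplication. The Boolean matrix multiplication conjecture says that no such algorithm exists. Here "combinatorial" has its usual informal meaning, which excludes Strassen-like methods. It includes the algorithm of Theorem 1, whose numbers have $O(\log(nk))$ bits on these four-layer instances.

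## 7. CONCLUSIONS

In the Markov model of [3], budget optimization with positive carryover can be solved exactly, for all budgets, in $O(n^3k\log k)$ operations instead of $O(n^3k^2)$. The same holds under the weaker Single Crossing condition. The saving rests on two observations: a missed jump stays visible until it is corrected, and a jump that is expensive to find makes proportionally large progress.

For $k$ polynomial in $n$, the Boolean matrix multiplication conjecture rules out any further polynomial improvement by combinatorial methods. Fast matrix multiplication gives $O(n^{2.529}k^{1.76})$ under Single Crossing. We have not obtained a bound that is both nearly linear in $k$ and subcubic in $n$.
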